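# Which models make a posterior predictive check ignore the data?

Claude

*Autonomous unpublished manuscript*

## A converse to Gaussian degeneracy and implications for Generalised Bayesian Inference

**Abstract.** The learning rate $\eta$ of a power posterior can be chosen by a log-likelihood posterior predictive check (PPC). Le (2026) showed that in the Gaussian linear model with the reference prior, the PPC $p$-value does not depend on the data. The converse problem is solved here for regular models with any number $k$ of parameters. If the $p$-value is data-free to order $n^{-1/2}$ at three learning rates, then the negative log density has a shifted gamma law and the prior is a power of a precision parameter. With the maximum likelihood plug-in, it is exactly data-free if and only if, in addition, the profile likelihood satisfies a volume identity. This identity forces a possibly curved exponential family, with a sufficient statistic of dimension at most $k(k+1)/2$. The bound is sharp. The models attaining it have a quadratic loss either on a hyperplane, as in the Gaussian linear model, or on a hyperboloid. Among smooth location–scale families, only the Gaussian is data-free.

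## 1 Introduction

Generalised Bayesian inference raises the likelihood to a power $\eta$, the learning rate (Bissiri et al., 2016). Zafar and Nicholls (2024) choose $\eta$ by lowering it for as long as a posterior predictive check accepts the model. Le (2026) found that in the Gaussian linear model with unknown variance and the reference prior, the resulting $p$-value is a function of $\eta$, the sample size and the dimension alone. Le attributes this to Gaussian scale–location pivotality and expects other likelihoods and priors to restore dependence on the data, but proves no converse.

This note asks: *which models and priors have a data-free check?* No group structure or exponential form is assumed. The answer has three parts:

1. Approximate data-freeness at three learning rates already forces a gamma law for the log density and a power prior (Theorem 1).
2. Exact data-freeness has a necessary and sufficient condition (Theorem 2).
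3. That condition implies a sharp bound on the dimension of the sufficient statistic, and the equality cases can be determined (Theorems 3 and 4).

Le's model turns out to be extremal. It shares this property with a second, hyperbolic family.

The non-uniformity of posterior predictive $p$-values is classical (Meng, 1994; Gelman et al., 1996). Their first-order limits are due to Robins et al. (2000), and the first step below is a calculation of that type. The closest characterisation theorems concern exact saddlepoint and Laplace approximations (Daniels, 1980; Blæsild and Jensen, 1985; Bartlett et al., 2013). Those classifications start from a one-parameter exponential family. Here the dimension is arbitrary and the exponential family is a conclusion.

## 2 The PPC learning-rate selector in a regular model

Let $\mathbf y=(y_1,\dots,y_n)$ be modelled as independent draws from a positive density $p(y\mid\theta)$ with respect to a fixed $\sigma$-finite measure $\mu$. The parameter lies in a connected open set $\Theta\subset\mathbb R^k$, and the prior $\pi$ may be improper. Write
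$$d=k-1,\qquad m=\eta n,\qquad \ell(y,\theta)=\log p(y\mid\theta),\qquad L(\theta)=\frac1n\sum_i\ell(y_i,\theta).$$
The power posterior is $\pi_\eta\propto\pi e^{mL}$. With $T(\mathbf y,\theta)=nL(\theta)$, the PPC $p$-value is
$$p(\eta)=\mathrm P\{T(\mathbf y^{\rm rep},\theta)<T(\mathbf y,\hat\theta_\eta)\},\qquad \theta\sim\pi_\eta,\quad \mathbf y^{\rm rep}\mid\theta\sim P_\theta^{\otimes n}.\tag{1}$$
The plug-in $\hat\theta_\eta$ is either a maximum likelihood estimate $\hat\theta$ or, as in Zafar and Nicholls (2024), the posterior mean. In the second case $\Theta$ is taken to be convex. The selector returns the smallest $\eta$ in a finite grid with $p(\eta)\ge\alpha$.

Covariates may be included in $y$, with their distribution absorbed into $\mu$. In the Gaussian linear model the law of $T(\mathbf y^{\rm rep},\theta)$ given $\theta$ does not involve the design, so (1) is Le's $p$-value.

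A sample is *admissible at $\eta$* if its likelihood attains a maximum and the posterior and plug-in exist. It is *admissible* if this holds for some $\eta$, and hence for all larger $\eta$. The check is **data-free** if, for every $n$ and $\eta$, it takes the same value on all samples of size $n$ admissible at $\eta$. Throughout, one $\mu$-null set may be deleted from the sample space.

A data sequence is *regular at $\theta_0$* if, as $n\to\infty$:

- $L$ converges in $C^2$ near $\theta_0$ to a function with zero gradient and negative definite Hessian $-J$ at $\theta_0$;
- $\limsup\{\sup_{\theta\notin U}L(\theta)-L(\theta_0)\}<0$ for every neighbourhood $U$ of $\theta_0$;
- $\int(1+|\theta|)e^{m_0L}\pi\,d\theta$ is eventually bounded for some $m_0>0$.

Such a sequence need not come from the model. The following conditions are assumed in all theorems.

**(R1) Smoothness.** The model is identifiable, with nonsingular Fisher information $I(\theta)$. The functions $\ell(y,\cdot)$ and $\log\pi$ are $C^\infty$. Each $\theta$ has a neighbourhood $U$ with $\int\sup_Up\,\sup_U|\partial^\beta\ell|^j\,d\mu<\infty$ for all multi-indices $\beta$ and all $j\ge0$. Under $P_\theta$, the variable $\ell(Y,\theta)$ is non-lattice.

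**(R2) Consistency.** For every $\theta$, an independent sequence from $P_\theta$ is almost surely regular at $\theta$.

**(R3) No truncation.** If the density proportional to $p(\cdot\mid\theta)^s$ belongs to the model for all $s$ near $1$, then it does so for every $s>0$ for which it exists.

Condition (R3) excludes restrictions such as $1<\sigma<2$.

Along a regular sequence, Laplace's method gives three standard facts. The posterior mass and first moment outside any neighbourhood of $\theta_0$ are exponentially small. On a small neighbourhood, $\sqrt m(\theta-\hat\theta)$ converges to $N(0,J^{-1})$ with all moments. Consequently $\hat\theta_\eta-\hat\theta=o(n^{-1/2})$, and
$$T(\mathbf y,\hat\theta_\eta)=nL(\hat\theta)+o(1).\tag{2}$$

Write $H(\theta)=-\mathbb E_\theta\ell(Y,\theta)$ and $V(\theta)=\operatorname{Var}_\theta\ell(Y,\theta)$. Let $\Gamma_a$ denote a gamma variable with shape $a$ and unit rate, and let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

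## 3 Asymptotic degeneracy forces a gamma law

The model and prior have *gamma form* if there is a diffeomorphism $\theta\mapsto(\lambda,\xi)\in(0,\infty)\times\Xi$, with $\Xi$ a connected $d$-dimensional manifold, such that
$$p(y\mid\theta)=\lambda^Ce^{-\lambda\rho(y,\xi)},\qquad \pi(d\theta)=\lambda^{b-1}\,d\lambda\,\nu(d\xi).\tag{3}$$
Here $C>0$ and $b\in\mathbb R$ are constants, the *loss* $\rho\ge0$ is smooth in $\xi$, and $\nu$ has a smooth positive density. Since $\int e^{-\lambda\rho}d\mu=\lambda^{-C}$ for every $\lambda$, the variable $\lambda\rho(Y,\xi)$ has the law of $\Gamma_C$ under $P_\theta$.

**Theorem 1.** *The following are equivalent.*

*(i) For three distinct values of $\eta$, there are constants $c_n(\eta)$ such that $\sqrt n\{p(\eta)-c_n(\eta)\}\to0$ in $P_\theta$-probability for every $\theta$.*

*(ii) The model and prior have gamma form.*

*In that case, for every $\eta>0$ and along every regular data sequence, with $u=1/\eta$,*
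$$p(\eta)=\frac12+\frac{1}{\sqrt{2\pi nC(1+u)}}\left\{\frac{1+2u}{6}-u\Big(b-\frac d2\Big)-\frac1{2(1+u)}\right\}+o(n^{-1/2}).\tag{4}$$

*Proof.* Assume (i).

*Step 1: the log density is affine in the score.* Put $v=-I^{-1}\nabla H$, a smooth vector field. For data from $P_{\theta_0}$, equation (2), the central limit theorem for the replicate and posterior normality give
$$p(\eta)=\Phi\left(\frac{\sqrt n\{L(\hat\theta)+H(\hat\theta)\}}{\sqrt{V+u\,\nabla H^\top I^{-1}\nabla H}}\right)+o_P(1),$$
with the denominator evaluated at $\theta_0$. Since $\hat\theta-\theta_0=I^{-1}\nabla L(\theta_0)+o_P(n^{-1/2})$, the numerator equals
$$n^{-1/2}\sum_i(\ell+H-v\cdot\nabla\ell)(y_i,\theta_0)+o_P(1).$$
The summands are centred. Unless they vanish almost surely, $p(\eta)$ has a nondegenerate limit law, contrary to (i). Applying this at a countable dense set of parameters and using continuity gives, outside one null set of $y$,
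$$\ell(y,\theta)+H(\theta)=v(\theta)\cdot\nabla\ell(y,\theta)\qquad\text{for all }\theta.\tag{5}$$

*Step 2: the model is closed under tempering.* Let a dot denote the derivative $v\cdot\nabla$, and let $\theta_t$ be the integral curve of $v$ through $\theta$. Solving (5) along this curve gives
$$\ell(y,\theta_t)=s\,\ell(y,\theta)-\psi(s),\qquad s=e^t,\quad\psi(s)=\log\int p(y\mid\theta)^s\,d\mu.$$
Thus $H(\theta_t)=\psi(s)-s\psi'(s)$ and $V(\theta_t)=s^2\psi''(s)$. It follows that $\dot H=-V$, and that the third cumulant of $\ell(Y,\theta)$ is $\psi'''(1)=\dot V-2V$. Define the functions
$$\omega=\dot V/V,\qquad b=\operatorname{div}(\pi v)/\pi.$$
The skewness of $\ell(Y,\theta)$ is then $(\omega-2)/\sqrt V$.

*Step 3: the second-order term.* Take a sequence regular at $\theta_0$, and let $\mathbb E_\eta$ denote posterior expectation restricted to a small compact neighbourhood of $\theta_0$. By (5), $\dot L=L+H$, so $L(\hat\theta)=-H(\hat\theta)$. Put
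$$X=\sqrt n\,\{H(\theta)-H(\hat\theta)\}\big/\sqrt{V(\theta)}.$$

Esseen's expansion states that a standardised sum of $n$ independent copies of a non-lattice variable with skewness $\gamma$ has distribution function $\Phi(x)-\gamma(x^2-1)\varphi(x)/(6\sqrt n)+o(n^{-1/2})$, uniformly in $x$ (Feller, 1971, XVI.4). Here it is also uniform on compact sets of $\theta$. Indeed, fourth moments are bounded, $V$ is bounded below, and the jointly continuous characteristic functions have modulus bounded away from one on compact sets of nonzero frequencies. With (2), this gives
$$\sqrt n\{p(\eta)-\tfrac12\}=\sqrt n\,\mathbb E_\eta\{\Phi(X)-\tfrac12\}-\mathbb E_\eta\Big\{\frac{\omega-2}{6\sqrt V}(X^2-1)\varphi(X)\Big\}+o(1).\tag{6}$$

Differentiating $\dot L=L+H$ at $\hat\theta$ and passing to the limit gives $\nabla H=-Jv$ at $\theta_0$. Hence $\nabla H^\top J^{-1}\nabla H=-\dot H=V$. Under the posterior, therefore,
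$$\big(X,\ m\{L-L(\hat\theta)\}\big)\ \Rightarrow\ \big(Z,\ -\tfrac12(\eta Z^2+\chi^2_d)\big),$$
with convergence of moments, where $Z\sim N(0,u)$ is independent of $\chi_d^2$.

The first term of (6) is evaluated by Stein's (1972) device. Let $f$ be the bounded solution of $f'(x)-\eta xf(x)=\Phi(x)-\frac12$. Its derivative is also bounded. Put $F=f(X)/\sqrt V$, and integrate the divergence of $F\pi e^{mL}v$ after inserting a smooth cutoff equal to one near $\theta_0$. The cutoff contributes an exponentially small error, so
$$\mathbb E_\eta(\dot F+bF+m\dot LF)=o(1).$$
Now $\dot X=-\sqrt{nV}-\omega X/2$ and $m\dot L=m\{L-L(\hat\theta)\}+\eta\sqrt{nV}X$. Substitution yields
$$\sqrt n\,\mathbb E_\eta\{\Phi(X)-\tfrac12\}=\mathbb E_\eta\left[\frac{\big(b+m\{L-L(\hat\theta)\}\big)f(X)-\frac\omega2\{Xf'(X)+f(X)\}}{\sqrt V}\right]+o(1).$$
Since $\mathbb E\{Zf'(Z)+f(Z)\}=\eta\,\mathbb EZ^2f(Z)$, the right side tends to
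$$V^{-1/2}\Big\{\Big(b-\frac d2\Big)\mathbb Ef(Z)-\frac{1+\omega}2\,\eta\,\mathbb EZ^2f(Z)\Big\}.$$

Let $c=\mathbb E\varphi(Z)=\{2\pi(1+u)\}^{-1/2}$, so that $\mathbb EZ^2\varphi(Z)=cu/(1+u)$. Multiplying the equation for $f$ by $Z$ and by $Z^3$, and integrating by parts, gives
$$\mathbb Ef(Z)=-\mathbb EZ\Phi(Z)=-uc,\qquad \eta\,\mathbb EZ^2f(Z)=-\frac\eta3\,\mathbb EZ^3\Phi(Z)=-\frac{uc(3+2u)}{3(1+u)}.$$
The second term of (6), with its sign, tends to $c(\omega-2)/\{6\sqrt V(1+u)\}$. Adding the two contributions,
$$\sqrt n\{p(\eta)-\tfrac12\}\to\frac c{\sqrt V}\left\{\frac{(1+\omega)(1+2u)}6-u\Big(b-\frac d2\Big)-\frac1{2(1+u)}\right\},\tag{7}$$
where $V$, $\omega$ and $b$ are evaluated at $\theta_0$.

*Step 4: three rates determine the form.* By (i) and (R2), the limit (7) is independent of $\theta_0$ for three values of $u$. The functions $1$, $u$ and $1/(1+u)$ are linearly independent on any three distinct positive numbers. The coefficient of $1/(1+u)$ shows that $V$ is a constant $C$. Then $\omega=0$, and the coefficient of $u$ shows that $b$ is constant.

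Put $\lambda=\exp(1-H/C)$. Near $s=1$ we have $\psi''(s)=C/s^2$, with $\psi(1)=0$ and $\psi'(1)=-H$. Hence $\psi(s)=-C\log s+(s-1)C\log\lambda$. By uniqueness of moment generating functions, $C\log\lambda-\ell(Y,\theta)$ has the law of $\Gamma_C$.

In particular $p(\cdot\mid\theta)^s$ is integrable for every $s>0$. By (R3) and identifiability, each normalised power corresponds to a unique parameter. Step 2, applied at each of these parameters, shows that they form an integral curve of $v$. The flow of $v$ is therefore complete.

Since $\dot\lambda=\lambda$, the flow identifies $\Theta$ with $(0,\infty)\times\Xi$, where $\Xi=\{\lambda=1\}$ and $v=\lambda\partial_\lambda$. Taking $\rho=-\ell$ on $\Xi$ gives the density in (3). The equation $\operatorname{div}(\pi v)=b\pi$ gives the prior. This proves (ii).

Conversely, (3) implies (5) with $v=\lambda\partial_\lambda$ and $V=C$. Step 3 then gives (4), which implies (i). ∎

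**Corollary 1 (proper priors).** *No regular model with a proper prior has a data-free check, even to order $n^{-1/2}$ at three learning rates.*

Indeed, $\int_0^\infty\lambda^{b-1}d\lambda=\infty$ for every $b$.

## 4 Exact degeneracy: a necessary and sufficient condition

For a model of gamma form, write $R(\xi)=n^{-1}\sum_i\rho(y_i,\xi)$ for the mean loss and $\hat R$ for its minimum. The profile log-likelihood is
$$\sup_\lambda L(\lambda,\xi)=C\log\{C/R(\xi)\}-C.\tag{8}$$
For an admissible sample, $\hat R$ is therefore attained and positive.

**Theorem 2.** *The check is data-free if and only if the following three conditions hold.*

*(E1) The model and prior have gamma form.*

*(E2) There is a measure $G$ on $[1,\infty)$ such that, for every admissible sample, the image of $\nu$ under $\xi\mapsto R(\xi)/\hat R$ is a constant multiple of $G$.*

*(E3) The deficit $\delta=L(\hat\theta)-L(\hat\theta_\eta)$ is a function of $m$ alone.*

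*Condition (E3) is automatic for the maximum likelihood plug-in. Under (E1)–(E3), with $a=mC+b$,*
$$p(\eta)=\mathrm P\left[\frac{\Gamma_{nC}}{nC}>1+\frac\delta C+\log\frac{\Gamma_a}{mC\,r}\right],\tag{9}$$
*where $\Gamma_{nC}$, $\Gamma_a$ and $r$ are independent, and $r$ has law proportional to $r^{-a}G(dr)$.*

Necessity requires recovering a whole posterior distribution from $p$-values. The following lemma does this.

**Lemma 1.** *For $i=1,2$, let $X_i=\log\Gamma_a-U_i$, where $U_i$ is bounded below and independent of $\Gamma_a$. Let $N_0>0$. Suppose that, with $\Gamma_N$ independent of $X_i$,*
$$\mathrm P(X_1<\Gamma_N/N)=\mathrm P(X_2<\Gamma_N/N)\qquad\text{for }N=N_0,2N_0,3N_0,\dots$$
*Then $U_1$ and $U_2$ have the same law.*

*Proof.* Let $\Delta$ be the difference of the distribution functions of $X_1$ and $X_2$. The characteristic function $\Gamma(a+it)/\Gamma(a)$ of $\log\Gamma_a$ decays exponentially, so $\Delta$ is real analytic on $\mathbb R$. The lower bounds on $U_i$ give $|\Delta(x)|\le c_1\exp(-c_2e^x)$ for some $c_1,c_2>0$.

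Put $t(x)=xe^{1-x}$. The hypothesis says that
$$\int_0^\infty t(x)^{jN_0}\Delta(x)\,\frac{dx}x=0,\qquad j=1,2,\dots$$
By the Weierstrass theorem, the image under $t$ of the finite signed measure $t^{N_0}\Delta\,dx/x$ is zero. Each $t\in(0,1)$ has two preimages $x<1<x^*$, and $dt/t=(1-x)\,dx/x$. Therefore
$$\frac{\Delta(x)}{1-x}+\frac{\Delta(x^*)}{x^*-1}=0,\qquad 0<x<1.$$
Since $e^{x^*}=x^*e^x/x\ge1/x$, it follows that $|\Delta(x)|\le c_1e^{-c_2/x}$ for small $x>0$. The Taylor series of $\Delta$ at zero thus vanishes, and $\Delta\equiv0$. The gamma function has no zeros, so $U_1$ and $U_2$ have the same characteristic function. ∎

*Proof of Theorem 2.* Suppose (E1) holds. Under the posterior, $\xi$ has law proportional to $R^{-a}\nu$, and $m\lambda R(\xi)$ is a $\Gamma_a$ variable independent of $\xi$. The replicate satisfies
$$T(\mathbf y^{\rm rep},\theta)=nC\log\lambda-\Gamma_{nC},$$
with $\Gamma_{nC}$ independent of $\theta$. By (8),
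$$T(\mathbf y,\hat\theta_\eta)=nC\log(C/\hat R)-nC-n\delta.$$
Thus (9) holds for each sample, with $r=R(\xi)/\hat R$ drawn from its posterior law. Under (E2) and (E3), neither this law nor $\delta$ depends on the sample. This proves sufficiency.

Conversely, a data-free check satisfies (E1) by Theorem 1. Take two samples of sizes $n_1$ and $n_2$, admissible at a common value of $m$. Repeat each sample until it has size $n=jn_1n_2$, and set $\eta=m/n$. This leaves $L$, the posterior and the plug-in unchanged. Only $nC$ varies in (9).

Lemma 1 with $N_0=n_1n_2C$ now shows that $\log r-\delta/C$ has the same law for both samples. The support of $\log r$ has minimum zero, so the two deficits agree, and then so do the two laws of $r$. Multiplying these laws by $r^a$ gives (E2). ∎

**Remark 1.** Once the gamma form is given, this proof does not use (R1)–(R3).

## 5 Finite sufficiency and the extremal models

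Let $\mathcal R$ be the linear span of the functions $\rho(y,\cdot)$ on $\Xi$. The gamma form alone does not require $\mathcal R$ to be finite-dimensional.

**Theorem 3.** *If the check is data-free, then*
$$\dim\mathcal R\le k(k+1)/2.$$
*Hence the model is a possibly curved exponential family. For every $n$ it has a sufficient statistic $\sum_it(y_i)$ of dimension at most $k(k+1)/2$.*

*Proof.* The case $d=0$ is trivial, so let $d\ge1$. Say that a function on $\Xi$ has a *separated minimum* if it attains a positive minimum with positive definite Hessian, and its infimum outside any neighbourhood of the minimiser is strictly larger. By (R2) and (8), some admissible sample has a mean loss $R_*$ with a separated minimum.

Given any points $y_1',\dots,y_j'$, put $R_0=R_*+\varepsilon\sum_i\rho(y_i',\cdot)$. The added term is nonnegative everywhere and is small in $C^2$ near the minimiser. So $R_0$ has a separated minimum for small $\varepsilon>0$.

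Let $W$ be the span of all the individual losses occurring in $R_0$. Each $\phi\in W$ satisfies $|\phi|\le M_\phi R_0$ for some constant $M_\phi$. Therefore $R_0$ has a neighbourhood $\mathcal N$ in $W$ in which every $R$ is a positive combination of those losses, has a separated minimum, and satisfies $R\ge R_*/2$. The minimiser $\hat\xi$ depends smoothly on $R\in\mathcal N$.

If the coefficients of $R\in\mathcal N$ are rational, then $cR$ is the mean loss of a sample for some $c>0$. That sample is admissible, because for large $m'$ the function $\lambda^{m'C}e^{-m'\lambda cR}$ is bounded by a multiple of $\lambda^{mC}e^{-m\lambda R_*}$. Hence (E2) gives
$$\int e^{-\tau R/\hat R}\,d\nu=h(R)\int e^{-\tau r}\,G(dr),\qquad\tau>0,$$
for some constant $h(R)$. Dominated convergence extends this to all $R\in\mathcal N$.

Letting $\tau\to\infty$ shows that $h(R)$ is proportional to $\nu(\hat\xi)\det\{R''(\hat\xi)/\hat R\}^{-1/2}$, where $\nu(\cdot)$ denotes the density in a chart. There is therefore a single function $\kappa$ with
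$$\int e^{-\tau R}\,d\nu=\nu(\hat\xi)\,\det\{\tau R''(\hat\xi)\}^{-1/2}\,\kappa(\tau\hat R),\qquad R\in\mathcal N,\ \tau>0.\tag{10}$$

Suppose that $\phi\in W$ has zero value, gradient and Hessian at the minimiser of $R_0$. For $R=R_0+t\phi$ with $t$ small, the right side of (10) does not depend on $t$. Differentiating twice gives
$$\int\phi^2e^{-R_0}\,d\nu=0,$$
so $\phi\equiv0$. Each element of $W$ is thus determined by its second-order Taylor polynomial at one point, and
$$\dim W\le1+d+d(d+1)/2=k(k+1)/2.$$
The points $y_i'$ were arbitrary, so the same bound holds for $\mathcal R$. Take $t(y)$ to be the coordinates of $\rho(y,\cdot)$ in a basis of $\mathcal R$. ∎

To describe the equality cases, let $D$ be a positive semidefinite $d\times d$ matrix, and put
$$q(z)=(q_0,z)\in\mathbb R^k,\qquad q_0=\sqrt{1+z^\top Dz},\qquad z\in\mathbb R^d.$$
The vector $q(z)$ ranges over a hyperplane if $D=0$. Otherwise it ranges over one sheet of a hyperboloid, or of a cylinder over one.

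**Theorem 4.** *Suppose that $k\ge2$, the check is data-free and $\dim\mathcal R=k(k+1)/2$. Then there is a diffeomorphism $z$ of $\Xi$ onto an open subset of full measure in $\mathbb R^d$ such that*
$$\rho(y,\xi)=q^\top A(y)\,q,\qquad \nu(dz)=\frac{c^\top q}{q_0}\,dz,\tag{11}$$
*for some $D\succeq0$, some $c\in\mathbb R^k$ and some symmetric matrices $A(y)$.*

*Conversely, every model and prior satisfying (3) and (11) obey (E2), with $G[1,r]=(r-1)^{d/2}$. With the maximum likelihood plug-in, the check is then data-free and*
$$p(\eta)=\mathrm P\left[\frac{\Gamma_{nC}}{nC}>1+\log\frac{\Gamma_{a-d/2}}{mC}\right].\tag{12}$$

*Proof.* Choose $R_0$ in the previous proof so that $W=\mathcal R$, and take coordinates $x$ centred at its minimiser. By the dimension assumption, each polynomial of degree at most two is the Taylor polynomial of exactly one element of $\mathcal R$. Let $e$ and $S_{ij}$ correspond to $1$ and $x_ix_j$. Write $S=(S_{ij})$ and $\langle A,S\rangle=\operatorname{tr}(AS)$. Then $R_0=s_0e+\frac12\langle A_0,S\rangle$, with $s_0>0$ and $A_0\succ0$.

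*Step 1: Laplace's approximation is exact.* For $(s,A)$ near $(s_0,A_0)$, equation (10) gives
$$\int\exp\{-se-\tfrac12\langle A,S\rangle\}\,d\nu=\nu(0)\,\kappa(s)\,(\det A)^{-1/2}.\tag{13}$$
The right side factorises. So $e$ and $S$ are independent under the probability measure proportional to $\exp(-R_0)\nu$.

On a small neighbourhood $U$ of $0$ we have $\|S\|\ge|x|^2/2$. Outside $U$ we have $R_0\ge s_0(1+2\gamma)$ for some $\gamma>0$. Fix $0<\beta<\gamma$. If $\|S(\xi)\|$ is small enough, then either $\xi\in U$ and $|e-1|<\beta$, or $\xi\notin U$ and $e>1+\gamma$.

The event $\{\beta<|e-1|<\gamma\}$ is therefore disjoint from an event $\{\|S\|<\varepsilon\}$ of positive probability. By independence it is null, and since it is open it is empty. This holds for every $\beta$, and $\Xi$ is connected, so $e\equiv1$.

Constants can now be added to $R_0$ in (10). This shows that $\kappa(s)\exp(s)$ is constant, and Laplace's method identifies the constant:
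$$\int e^{-\tau R}\,d\nu=(2\pi/\tau)^{d/2}\,\nu(\hat\xi)\,\{\det R''(\hat\xi)\}^{-1/2}\,e^{-\tau\hat R},\qquad R\in\mathcal N,\ \tau>0.\tag{14}$$

*Step 2: local relations hold globally.* Let $P$ be a linear combination of products of two elements of $\mathcal R$. We claim that
$$P=O(|x|^5)\text{ near }0\quad\Longrightarrow\quad P\equiv0\text{ on }\Xi.\tag{15}$$
The function $P^2$ is a combination of products of four elements. Differentiating (14) four times with respect to $R$ shows that
$$\tau^{4+d/2}e^{\tau s_0}\int P^2e^{-\tau R_0}\,d\nu$$
is a polynomial in $\tau$. If $P=O(|x|^5)$, Laplace's method shows that this polynomial is $O(1/\tau)$ as $\tau\to\infty$. It is therefore zero, which proves (15).

*Step 3: the quadratic relations.* Write $S_{ij}=x_ix_j+c_{ij}(x)+O(|x|^4)$, with $c_{ij}$ a cubic form. By (15), $S_{ii}S_{jj}=S_{ij}^2$. The terms of degree five give
$$x_j^2c_{ii}+x_i^2c_{jj}=2x_ix_jc_{ij}.$$
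Hence $x_i$ divides $c_{ii}$; this is automatic when $d=1$. Writing $c_{ii}=2x_iQ_i$, we get $c_{ij}=x_iQ_j+x_jQ_i$. After replacing $x_i$ by $x_i+Q_i(x)$, we have $S_{ij}=x_ix_j+O(|x|^4)$.

Choose $f_i\in\mathcal R$ with $f_i=x_i+O(|x|^3)$, and take $f=(f_1,\dots,f_d)$ as the new local coordinates $x$. Then
$$S_{ij}=x_ix_j-r_{ij}(x)+O(|x|^5),$$
with $r_{ij}$ a quartic form. By (15), $f_iS_{jl}=f_jS_{il}$, so $x_ir_{jl}=x_jr_{il}$.

The rational function $r_{ij}/(x_ix_j)$ is thus independent of $i$ and $j$. It is a polynomial: this is clear for $d=1$, and for $d\ge2$ it equals both $r_{11}/x_1^2$ and $r_{22}/x_2^2$. Write it as $x^\top Dx$. Then $f_if_j-(1+\langle D,S\rangle)S_{ij}=O(|x|^5)$, and (15) gives
$$ff^\top=(1+\langle D,S\rangle)\,S\qquad\text{on }\Xi.\tag{16}$$

*Step 4: the loss.* By (13), (14) and uniqueness of Laplace transforms, the image of $\nu$ under $S$ equals the image of $\nu(0)\,dz$ under $z\mapsto zz^\top$. The closure of $S(\Xi)$ is therefore $\{zz^\top:z\in\mathbb R^d\}$. Taking traces in (16) gives $1+z^\top Dz\ge0$ for all $z$, so $D\succeq0$.

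Define the smooth map $z=f/\sqrt{1+\langle D,S\rangle}$ on $\Xi$. Then
$$S=zz^\top,\qquad f=q_0z,\qquad 1=q_0^2-z^\top Dz.$$
So $\mathcal R$ consists of the quadratic forms in $q$. Identifiability makes $z$ injective, and nonsingularity of the information makes it a local diffeomorphism.

*Step 5: the prior.* Let $\nu(z)$ be the density in the coordinate $z$, extended by zero to $\mathbb R^d$. By Step 4, its even part equals $\nu(0)$ almost everywhere.

Apply (14) with $\tau=1$ to $R=s_0+\frac12z^\top Az+tq_0z_i$. The minimiser is $-t$ times the $i$th column of $A^{-1}$, up to $O(t^2)$. The minimum and the Hessian there change only by $O(t^2)$. Differentiating at $t=0$, with $g=\nabla\nu(0)$, gives
$$\int q_0z_i\,\nu(z)\,e^{-z^\top Az/2}\,dz=\int z_i\,(g^\top z)\,e^{-z^\top Az/2}\,dz$$
for all $A$ near $A_0$. The even parts of the two integrands therefore agree, so the odd part of $\nu$ is $g^\top z/q_0$.

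Thus $\nu(z)=\nu(0)+g^\top z/q_0$ almost everywhere. This analytic function vanishes only on a null set, so $z(\Xi)$ has full measure. This proves (11).

*Step 6: the converse.* Put $B=\operatorname{diag}(1,-D)$, so that $q^\top Bq=1$. Let an admissible mean loss $R=q^\top Aq$ attain its minimum at $\hat q$, and put $M=A-\hat RB$. The Lagrange condition gives $M\hat q=0$.

Decompose $q=t\hat q+w$ with $\hat q^\top Bw=0$. Since $B$ has only one positive eigenvalue, $w^\top Bw\le0$. The sheet is therefore the graph $t=\sqrt{1-w^\top Bw}$ over the whole $d$-dimensional space of $w$. On it,
$$R-\hat R=w^\top Mw.$$

The measures $dz/q_0$ and $dw/t$ are proportional, since both are multiples of the Leray measure of the quadric $q^\top Bq=1$. Hence $\nu$ is proportional to $(c^\top\hat q+c^\top w/t)\,dw$. The second term is odd in $w$, while $R$ is even. It follows that
$$\nu\{R\le r\hat R\}\ \propto\ \operatorname{Leb}\{w:w^\top Mw\le(r-1)\hat R\}\ \propto\ (r-1)^{d/2},$$
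where the volumes are finite by admissibility. This is (E2). In (9), $1/r$ is then a beta variable with parameters $(a-d/2,\,d/2)$. So $\Gamma_a/r$ has the law of $\Gamma_{a-d/2}$, which gives (12). ∎

## 6 Implications for particular models

Within location–scale families, Le's expectation that the effect is Gaussian is correct.

**Corollary 2 (location–scale families).** *Consider a regular location–scale family on the line, with $\mu$ Lebesgue measure. If the check is data-free for some prior, then the family is Gaussian.*

*Proof.* Let $g$ be the log error density. Equation (5) at location $0$ and scale $1$ reads $g(x)-g_0=(c_1+c_2x)g'(x)$ for some constants. If $c_2=0$, then $e^g$ is not integrable. Otherwise $g(x)-g_0=c_\pm|x-x_0|^{1/c_2}$ on the two sides of some point $x_0$. Smoothness and integrability force $g(x)=g_0-c(x-x_0)^{2j}$, with $c>0$ and $j$ a positive integer.

Then $\rho(y,\xi)\propto(y-\xi)^{2j}$, and $\mathcal R$ is the space of polynomials of degree at most $2j$. Theorem 3 gives $2j+1\le3$. ∎

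For $j\ge2$ and the prior $d\xi\,d\sigma/\sigma$, the expansion (4) holds although the check is not data-free. Theorems 1 and 2 therefore describe different classes.

**The Gaussian linear model.** With $d$ regression coefficients and the reference prior, (3) and (11) hold with $C=\frac12$, $b=0$ and $D=0$. If the covariates have a density, $\mathcal R$ contains all quadratic polynomials in the coefficients. So Theorem 3 is sharp. For the posterior mean of $(\beta,\sigma^2)$,
$$1+\frac\delta C=\frac{m-d-2}m+\log\frac m{m-d-2},$$
and (9) reduces to Theorem 2 of Le (2026).

**Exponential regression.** Let an observation consist of three independent exponential variables with rates $\lambda e^{-\beta}$, $\lambda$ and $\lambda e^\beta$. Here $k=2$, $C=3$ and $\dim\mathcal R=3$. With $z=\sinh(\beta/2)$ and $D=1$,
$$e^{\pm\beta}=(q_0\pm z)^2,\qquad 1=q_0^2-z^2.$$
By Theorem 4, the check with the maximum likelihood plug-in is data-free for every prior
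$$\lambda^{b-1}\big(c_+e^{\beta/2}+c_-e^{-\beta/2}\big)\,d\lambda\,d\beta,\qquad c_\pm\ge0,\quad c_++c_->0.$$

It is *not* data-free for the invariant prior $d\lambda\,d\beta/\lambda$. For that prior, with $\bar y_j$ the mean of the $j$th component,
$$\nu\{R\le r\hat R\}=4\operatorname{arsinh}\sqrt{(r-1)\hat R\big/\big(4\sqrt{\bar y_1\bar y_3}\big)}.$$
The shape of this function of $r$ depends on the data, so (E2) fails.

**A hyperbolic model in every dimension.** Let $k\ge3$, $D=I_d$ and $B=\operatorname{diag}(1,-I_d)$. Let $y\in\mathbb R^k$ be centred Gaussian with precision matrix $2\pi\lambda(2qq^\top-B)$. If $\Lambda$ is a Lorentz transformation with first column $q$, then $2qq^\top-B=\Lambda\Lambda^\top$, which has determinant one. The density thus has the form (3) and (11), with
$$C=k/2,\qquad A(y)=\pi\{2yy^\top-(y^\top By)B\}.$$
The map $Y\mapsto2Y-\operatorname{tr}(BY)B$ is invertible on symmetric matrices when $k\ne2$. So $\dim\mathcal R=k(k+1)/2$, and the prior $\lambda^{b-1}d\lambda\,dz$ gives (12). Both kinds of extremal model therefore occur for every $k\ge2$.

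**Models below the bound.** On the hyperbolic plane, let $\rho(y,\xi)=\cosh\operatorname{dist}(y,\xi)-1$, and let $\mu$ and $\nu$ be area divided by $2\pi$. This is the hyperboloid distribution of Jensen (1981), with $C=1$, $k=3$ and $\dim\mathcal R=4$. Since $R(\xi)=(1+\hat R)\cosh\operatorname{dist}(\xi,\hat\xi)-1$,
$$\nu\{R\le r\hat R\}=(r-1)\hat R/(1+\hat R),$$
and (E2) holds.

A non-Gaussian example for the posterior-mean plug-in is given by $k$ independent exponential variables with free rates $\theta_j$ and prior $\prod_jd\theta_j/\theta_j$. The posterior mean equals $\hat\theta$, and the ratios $\theta_j/\hat\theta_j$ are independent copies of $\Gamma_m/m$. The check is therefore data-free.

## 7 A practical diagnostic, and discussion

**Pre-screening diagnostic.** The conditions in the proof of Theorem 1 can be examined without observed data. Simulate from the model at several parameter values and regress $\ell(Y,\theta)$ on the score. Gamma form requires a perfect fit, the same variance $V$ at every parameter, and a constant value of $\operatorname{div}(\pi v)/\pi$, where $v$ is the vector of slopes. When these hold throughout $\Theta$, (4) gives the $p$-value in advance up to $o(n^{-1/2})$, for any regular data sequence. For $\alpha<\frac12$ and large $n$, the selector then returns the smallest grid value.

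**Relation to classical results.** Theorem 3 has the conclusion of the Pitman–Koopman–Darmois theorem, but it does not assume a sufficient statistic. Harremoës (2018) conjectured a conclusion of the same kind for a different exactness property, arising in minimum description length prediction. The gamma law for the log density is familiar from equipartition, and from the extremal examples for the varentropy bound of Fradelizi et al. (2016). Steps 2 and 3 of Theorem 4 resemble classical characterisations of the Veronese variety by its osculating spaces, although no such result is used.

**Scope and limitations.** The results concern smooth models of fixed dimension with a non-lattice log density. The discrepancy, and hence the characterisation, depends on the dominating measure $\mu$. The necessity statements in Theorems 2–4 use data-freeness at all sample sizes and learning rates, including samples with ties, which is the property Le proved. Accidental data-freeness at a single pair $(n,\eta)$ is not addressed. Below the bound of Theorem 3, Theorem 2 decides each case, but an explicit list of models is not obtained.
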